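\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Coalitional stability between myopic and prudent expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With externalities, a stable matching may fail to exist if deviating agents are myopic, but one always exists if they are prudent, that is, if they fear every possible reaction of the others. We determine how much prudence is needed when some agents may be exempted from stability. A coalition $r$-blocks if it gains no matter how up to $r$ other agents regroup, and a partition is $(r,k)$-stable if a set of at most $k$ agents meets every $r$-blocking coalition. For marriage problems with $n$ agents and unrestricted ordinal preferences over matchings, the least $k$ that guarantees existence is of order $\min\{n,\,n^2\log n/r^2\}$, for large $n$ and all $r$ up to a small constant fraction of $n$. Hence $r/\sqrt{n\log n}\to\infty$ is necessary and sufficient to guarantee stability outside a vanishing fraction of the market. The same sharp bound, with $r=\varepsilon/\lambda$, holds for myopic agents who ignore gains up to $\varepsilon$ when each outsider affects their utility by at most $\lambda$. A similar existence result holds when coalitions must be connected in a tree. For coalitions of three agents, both $r$ and $k$ can be linear in $n$ without restoring existence, even when the admissible coalitions guarantee stability in the absence of externalities.

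\medskip
\noindent JEL classification: C71, C78, D62.
\end{abstract}

\section{Introduction}

This paper is about the existence of stable partitions when preferences are defined over entire partitions and are otherwise unrestricted. A firm that hires a specialist cares about whom its rivals hire, and a party that joins an alliance cares about which other alliances form. Whether such agents deviate depends on what they expect the others to do next.

Two assumptions about these expectations are standard. \emph{Myopic} agents expect that the partners they abandon become single and that nobody else moves, as in the $\gamma$-model of \citet{HK}. \emph{Prudent} agents deviate only if they gain whatever the others do. For marriage problems, \citet{ST} show that prudence guarantees a stable matching and that, in their framework, no narrower exogenous expectations do. The price is that a couple must take seriously the possibility that its deviation rematches the whole market.

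One response to this difficulty is to keep myopia and restrict preferences \citep{MS,FH,PY}. Our starting point is the paper of \citet{BFN}, who take this route for general coalition formation problems. They obtain myopic stability when agents share a suitable collection of top partitions. They also carry existence results from problems without externalities over to \emph{order-preserving} preferences, under which outsiders never affect how an agent ranks her own coalitions. Other responses are to derive expectations from preferences \citep{Haf,NSS}, to draw preferences at random \citep{BT,PT}, or to pass to a continuum of agents with continuous externalities \citep{GK,CL}. To our knowledge, none of this work says what can be guaranteed in a finite market with arbitrary preferences when deviators expect only a limited reaction.

We measure that reaction by the number $r$ of outsiders whom a deviating coalition fears may regroup. Myopia is $r=0$ and prudence is $r=n$, the number of agents. Exact stability can fail for every $r<n-3$ (Example \ref{ex:chain}). The picture changes if an arbitrator can keep a few agents out of all deviations. Let $\kappa(n,r)$ be the number of such exceptional agents needed in the worst marriage problem with $n$ agents. Our main result is that
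\[
\kappa(n,r)=\Theta\!\left(\min\Big\{n,\ \frac{n^2\log n}{r^2}\Big\}\right)
\]
for large $n$ and all $r$ up to a small constant fraction of $n$ (Theorems \ref{thm:upper} and \ref{thm:lower}, Corollary \ref{cor:sharp}). If deviators fear the reaction of any fixed positive fraction of the market, $O(\log n)$ exceptions suffice. A vanishing fraction of exceptions suffices exactly when $r$ grows faster than $\sqrt{n\log n}$. No sign, substitutability, anonymity or continuity assumption is placed on the externalities. Our constants are large and have not been optimized, so these are results about large markets.

The theorem also applies to fully myopic agents. Suppose that one outsider can change an agent's utility by at most $\lambda$, and that gains up to $\varepsilon$ do not trigger a deviation. Then $O((\lambda n/\varepsilon)^2\log n)$ exceptions suffice, and this order is again sharp in the corresponding range (Corollary \ref{cor:myopic}). In contrast with the order-preserving case, the outsiders taken together may reverse an agent's ranking of her partners.

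We then consider larger coalitions. If admissible coalitions are connected in a tree, as in \citet{GW} and \citet{Dem}, the condition $r/\sqrt{n\log n}\to\infty$ still yields stability outside a vanishing fraction of the agents (Theorem \ref{thm:tree}). One might expect the same for every family of admissible coalitions that guarantees stability without externalities. This is false already for coalitions of three agents (Theorem \ref{thm:triples}).

The existence proof takes a fractional stable partition in the sense of \citet{Sca} and \citet{AF} and rounds it. Rounding such solutions is the approach of \citet{NV}, and purification by concentration of measure is that of \citet{Kal} and \citet{AS} for noncooperative games. The obstacle here is that agents cannot randomize independently. A fractional matching may be the average of two matchings that differ everywhere, and we must control arbitrary nonlinear functions of the outcome.\footnote{For linear functions, concentrated roundings of slightly scaled fractional matchings are given by \citet{CVZ}.} We use the maximum-entropy lottery with slightly reduced marginals, whose approximate independence was studied by \citet{KK}. The main new step is Lemma \ref{lem:components}: if every agent is single with probability at least $p$, then two independent draws differ along paths and cycles whose expected length, as seen from a random agent, is $O(1/p)$.

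Section \ref{sec:model} sets out the model. Section \ref{sec:results} proves a general existence criterion and the results for marriage problems. Section \ref{sec:beyond} treats larger coalitions, and Section \ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}

There is a set $N$ of $n\ge2$ agents and a family $\K$ of non-empty \emph{admissible coalitions} that contains all singletons. We write $\Pi$ for the set of partitions of $N$ into admissible coalitions and $\pi(i)$ for the coalition of agent $i$ in $\pi$. A \emph{problem} $(\K,\succsim)$ specifies a complete and transitive preference $\succsim_i$ over $\Pi$ for each agent. In a \emph{marriage problem}, $N$ is divided into men and women, and each non-singleton admissible coalition consists of one man and one woman. Partitions are then called \emph{matchings} and are identified with their sets of pairs. Logarithms are natural.

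The immediate outcome of a deviation from $\pi$ by $C\in\K$ is the partition
\[
\pi^C(i)=\begin{cases}C&\text{if } i\in C,\\ \pi(i)&\text{if }\pi(i)\cap C=\emptyset,\\ \{i\}&\text{otherwise.}\end{cases}
\]
In particular, $\pi^C=\pi$ if $C\in\pi$. We use the metric $d(\pi,\sigma)=|\{i:\pi(i)\neq\sigma(i)\}|$, and write $d(\pi,A)$ for the distance from $\pi$ to a set $A\subseteq\Pi$. Since $\pi^C(i)$ depends on $\pi$ only through $\pi(i)$,
\begin{equation}\label{eq:contract}
d(\pi^C,\sigma^C)\le d(\pi,\sigma).
\end{equation}

\begin{definition}
Let $r,k\ge0$. A coalition $C\in\K$ \textbf{$r$-blocks} $\pi$ if $\sigma\succ_i\pi$ for each $i\in C$ and each $\sigma\in\Pi$ with $C\in\sigma$ and $d(\sigma,\pi^C)\le r$. A partition is \textbf{$(r,k)$-stable} if there is a set of at most $k$ \emph{exceptional} agents that meets every coalition that $r$-blocks it.
\end{definition}

The requirement becomes weaker as $r$ or $k$ increases. On the domain of \citet{BFN}, where no agent is indifferent between partitions that give her different coalitions, the $(0,0)$-stable partitions form their myopic stable set. The $(n,0)$-stable partitions are the prudently stable ones. In a marriage problem one is found by letting each agent rank her coalitions by their worst partitions and applying the theorem of \citet{GS}; this is the argument of \citet{ST}. The following example, in the spirit of their impossibility result, shows why exceptions are needed.

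\begin{example}\label{ex:chain}
A \emph{chain} consists of agents $0,1,\dots,2\ell$ of alternating sides, with pairs $e_t=\{t-1,t\}$ for $1\le t\le2\ell$. Agent $0$ is its \emph{head}. Each other agent cares only about her own coalition and prefers her predecessor to her successor, and her successor to being single. If no $e_t$ with $t\ge2$ blocks $\pi$, then for all such $t$ we have $e_t\in\pi$ if and only if $e_{t-1}\notin\pi$. So $\pi$ is $\pi_{\rm odd}=\{e_1,e_3,\dots\}$ or $\pi_{\rm even}=\{e_2,e_4,\dots\}$. These matchings are at distance $n=2\ell+1$. Let the head rank them below all others. If $r<n-3$, then $\{0\}$ $r$-blocks $\pi_{\rm odd}$ and $e_1$ $r$-blocks $\pi_{\rm even}$. Hence no matching is $(r,0)$-stable.
\end{example}

We shall also use cardinal preferences. Utilities $u_i:\Pi\to\R$ have \emph{influence at most $\lambda$} if
\[
|u_i(\pi)-u_i(\sigma)|\le\lambda\, d(\pi,\sigma)\qquad\text{whenever }\pi(i)=\sigma(i).
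\]
This does not restrict how utility depends on the agent's own coalition. We say that $C$ \emph{gains more than $\varepsilon$} at $\pi$ if $u_i(\pi^C)>u_i(\pi)+\varepsilon$ for each $i\in C$. This is a myopic notion.

\begin{remark}\label{rem:gain}
If utilities have influence at most $\lambda$ and $C$ gains more than $\lambda r$ at $\pi$, then $C$ $r$-blocks $\pi$. It still does so after indifferences are broken in any way.
\end{remark}

Finally, we recall the inequality of \citet{McD}. If $f$ is a function of independent random variables, and changing the $j$th variable changes $f$ by at most $t_j$, then for $t>0$
\begin{equation}\label{eq:mcd}
\Pr(f-\E f\ge t)\le\exp\Big(-2t^2\big/\textstyle\sum_j t_j^2\Big).
\end{equation}

\section{Results}\label{sec:results}

We first reduce existence to a property of $\K$ that does not involve preferences. We then establish this property for marriage problems and show that the resulting bound is sharp.

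\subsection{Problems with arbitrary admissible coalitions}

The set of \emph{fractional partitions} is the non-empty polytope
\[
Q=\Big\{x\in\R_+^{\K}:\ \sum_{C\ni i}x_C=1\text{ for each }i\in N\Big\}.
\]
Our first lemma is the fractional stability theorem of \citet{AF}, in a form that lets rankings depend on the fractional partition itself.

\begin{lemma}\label{lem:fixed}
For each $C\in\K$ and $i\in C$, let $V_{i,C}:Q\to\R$ be continuous. There is $x\in Q$ such that each $C\in\K$ has a member $i$ with $V_{i,D}(x)\ge V_{i,C}(x)$ for all $D\ni i$ with $x_D>0$.
\end{lemma}

\begin{proof}
Extend each $V_{i,C}$ to $[0,1]^{\K}$ by composing it with the nearest-point projection onto $Q$. Put
\[
L_{i,C}(x)=\sum_{D\ni i}x_D\min\{1,e^{V_{i,D}(x)-V_{i,C}(x)}\}.
\]
As $L_{i,C}(x)\ge x_C$, the continuous map with coordinates $\max\{0,\,1+x_C-\max_{i\in C}L_{i,C}(x)\}$ sends $[0,1]^{\K}$ to itself. Let $x$ be a fixed point, given by Brouwer's theorem. Then $\max_{i\in C}L_{i,C}(x)\ge1$ for each $C$, with equality if $x_C>0$.

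Fix $i$. Taking $C=\{i\}$ gives $\sum_{D\ni i}x_D\ge1$. Taking $C$ to minimize $V_{i,C}(x)$ among coalitions $C\ni i$ with $x_C>0$ gives $\sum_{D\ni i}x_D=L_{i,C}(x)\le1$. Thus $x\in Q$. Each $C\in\K$ now has a member $i$ with $L_{i,C}(x)\ge\sum_{D\ni i}x_D$. For this member, the minimum in the definition of $L_{i,C}$ equals $1$ whenever $x_D>0$.
\end{proof}

Let $m=2\sum_{C\in\K}|C|$. For $\pi\in\Pi$ and $x\in Q$, let $X(\pi,x)=\{i:x_{\pi(i)}=0\}$.

\begin{definition}
An \textbf{$(s,k)$-rounding} of $\K$ is a continuous map $x\mapsto P_x$ from $Q$ to lotteries over $\Pi$ with the following property. For each $x\in Q$ and any sets $A_1,\dots,A_m\subseteq\Pi$ with $P_x(A_j)\ge1/4$, some $\pi$ in the support of $P_x$ satisfies $|X(\pi,x)|\le k$ and $d(\pi,A_j)\le s$ for all $j$.
\end{definition}

\begin{proposition}\label{prop:transfer}
If $\K$ has an $(s,k)$-rounding, then every problem $(\K,\succsim)$ has a $(2s,k)$-stable partition $\pi$. Moreover, for some $x\in Q$, $\pi$ is in the support of $P_x$ and $X(\pi,x)$ serves as the set of exceptional agents.
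\end{proposition}

\begin{proof}
Let $u_i$ be any utility representation of $\succsim_i$. For $i\in C\in\K$, define
\[
\omega_{i,C}(\pi)=\min\{u_i(\sigma^C):\ d(\sigma,\pi)\le s\}.
\]
Let $V_{i,C}(x)$ be the average over $t\in[1/4,3/4]$ of the $t$-quantile of $\omega_{i,C}$ under $P_x$. Since $\omega_{i,C}$ has a fixed finite set of values, this average is continuous in $P_x$, and hence in $x$. Take $x$ from Lemma \ref{lem:fixed} and write $V_{i,C}=V_{i,C}(x)$. The $m$ sets $\{\omega_{i,C}\ge V_{i,C}\}$ and $\{\omega_{i,C}\le V_{i,C}\}$ each have probability at least $1/4$. Choose $\pi$ in the support of $P_x$ within distance $s$ of all of them, with $|X(\pi,x)|\le k$. Then, for all $i\in C\in\K$:
\begin{enumerate}[(i)]
\item $u_i(\pi^C)\ge V_{i,C}$, and
\item some $\sigma$ with $d(\sigma,\pi)\le2s$ has $u_i(\sigma^C)\le V_{i,C}$.
\end{enumerate}
Suppose that $C$ is disjoint from $X(\pi,x)$. Let $i\in C$ be the member given by Lemma \ref{lem:fixed}, and take $\sigma$ from (ii). Since $x_{\pi(i)}>0$, (i) applied to the coalition $\pi(i)$ gives
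\[
u_i(\pi)=u_i(\pi^{\pi(i)})\ge V_{i,\pi(i)}\ge V_{i,C}\ge u_i(\sigma^C).
\]
By \eqref{eq:contract}, $d(\sigma^C,\pi^C)\le2s$. Therefore $C$ does not $2s$-block $\pi$.
\end{proof}

\subsection{Marriage problems with unrestricted preferences}

To construct a rounding for marriage problems we need three lemmas. Give each admissible pair $e=\{i,j\}$ a weight $w_e=w_{ij}\ge0$, and give weight zero to all other pairs. Define
\[
w(\mu)=\prod_{e\in\mu}w_e,\qquad P^w(\mu)=\frac{w(\mu)}{\sum_{\nu}w(\nu)}.
\]
Under $P^w$, let $q_i>0$ be the probability that $i$ is single, and $q_{ij}$ the probability that $i$ and $j$ are both single.

Let $\mu$ and $\mu'$ be independent draws from $P^w$. The graph with edge set $\mu\triangle\mu'$ consists of disjoint alternating paths and cycles, which we call \emph{components}; isolated agents are not counted. We write $|\Gamma|$ for the number of agents in a component $\Gamma$. To \emph{switch} $\Gamma$ is to exchange its edges between $\mu$ and $\mu'$. This preserves $w(\mu)w(\mu')$. Hence, conditional on $\mu\cap\mu'$ and $\mu\triangle\mu'$, the pair $(\mu,\mu')$ is determined by independent fair coins, one for each component. The first lemma is a classical consequence of switching \citep[see][]{HL}.

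\begin{lemma}\label{lem:cov}
For $i\ne j$, let $c_{ij}=|q_{ij}-q_iq_j|$. Then $q_{ij}=q_iq_j+c_{ij}$ if $i$ and $j$ are on opposite sides, and $q_{ij}=q_iq_j-c_{ij}$ if they are on the same side. Moreover, for each $i$,
\begin{equation}\label{eq:sums}
\sum_{j\ne i}c_{ij}\le q_i\qquad\text{and}\qquad\sum_{j\neq i} w_{ij}q_j\le\frac1{q_i}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_i(\mu)$ indicate that $i$ is single in $\mu$. Then
\[
q_{ij}-q_iq_j=\E\big[I_i(\mu)\,(I_j(\mu)-I_j(\mu'))\big].
\]
The second factor vanishes unless $j$ is an end of a path component. If $i$ is not the other end, switching that path reverses the second factor and preserves the first, so these cases cancel. There remains the event that $i$ is single in $\mu$ and that $i,j$ are the two ends of a path component. On this event the path starts at $i$ with an edge of $\mu'$. By parity, the product equals $1$ if $i,j$ are on opposite sides and $-1$ otherwise. So $c_{ij}$ is the probability of this event, and the signs are as stated. For fixed $i$ these events are disjoint, which gives the first inequality. The second follows by summing $P^w(\{i,j\}\in\mu)=w_{ij}q_{ij}\ge w_{ij}q_iq_j$ over $j$.
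\end{proof}

\begin{lemma}\label{lem:components}
If $q_i\ge p>0$ for each $i\in N$, then $\E\sum_\Gamma|\Gamma|^2\le53\,n/p$.
\end{lemma}

\begin{proof}
\textbf{Step 1: two edges in one component.} Let $a\ne b$ be men and $\alpha\ne\beta$ be women. Call these four agents \emph{terminals}, and put $e=\{a,\alpha\}$ and $f=\{b,\beta\}$. We claim that
\begin{equation}\label{eq:four}
\Pr(e\text{ and }f\text{ are edges of one component})\le2w_ew_f\,(q_{a\beta}q_{b\alpha}-q_{ab}q_{\alpha\beta}).
\end{equation}
Let $\mathcal A$ be the set of pairs of matchings $(\nu,\nu')$ with $a,\beta$ single in $\nu$ and $b,\alpha$ single in $\nu'$. Let $\mathcal B$ be the set with $a,b$ single in $\nu$ and $\alpha,\beta$ single in $\nu'$. Their probabilities under $P^w\times P^w$ are $q_{a\beta}q_{b\alpha}$ and $q_{ab}q_{\alpha\beta}$. In both sets, each terminal is either single in both matchings or an end of a path component. Call a pair \emph{linked} if some component contains two terminals.

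No pair in $\mathcal B$ is linked. Indeed, a path between terminals on the same side would have even length and both end edges in the same matching. A path between terminals on opposite sides would have odd length and end edges in different matchings. Neither is possible for an alternating path. Switching the components that contain $b$ and $\beta$, if there are any, therefore maps $\mathcal B$ injectively to unlinked pairs in $\mathcal A$ and preserves probability. Thus the linked pairs in $\mathcal A$ have probability at most $q_{a\beta}q_{b\alpha}-q_{ab}q_{\alpha\beta}$.

Now take $(\mu,\mu')$ such that $e$ and $f$ lie in one component $\Gamma$ and $e\in\mu$. Deleting $e$ and $f$ from $\Gamma$ leaves disjoint paths, possibly of length zero, each with one or two terminals as ends. At least one has two terminals, and each such path joins an end of $e$ to an end of $f$. Distribute the edges of each path alternately between $\nu$ and $\nu'$, so that edges at $a$ or $\beta$ go to $\nu'$ and edges at $b$ or $\alpha$ go to $\nu$. These instructions are consistent, because paths from $a$ to $b$ or from $\alpha$ to $\beta$ have even length, while paths from $a$ to $\beta$ or from $\alpha$ to $b$ have odd length. Outside $\Gamma$, let $(\nu,\nu')$ agree with $(\mu,\mu')$.

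The result is a linked pair in $\mathcal A$, and $w(\mu)w(\mu')=w_ew_f\,w(\nu)w(\nu')$. The map is injective: $\mu\triangle\mu'=(\nu\triangle\nu')\cup\{e,f\}$ determines $\Gamma$, and $e\in\mu$ determines how its edges are divided. The case $e\in\mu'$ is symmetric, so \eqref{eq:four} follows.

\smallskip
\textbf{Step 2: two men in one component.} For men $a\ne b$, let $R_{ab}$ be the probability that they lie in one component with at least four agents. Such a component has disjoint edges $e\ni a$ and $f\ni b$. By Lemma \ref{lem:cov},
\[
q_{a\beta}q_{b\alpha}-q_{ab}q_{\alpha\beta}\le
\big[c_{a\beta}q_bq_\alpha+c_{\alpha b}q_aq_\beta+c_{ab}q_\alpha q_\beta+c_{\alpha\beta}q_aq_b\big]+c_{\alpha b}c_{\beta a}.
\]
Let $S_{ab}$ be the sum over $\alpha\ne\beta$ of $w_{a\alpha}w_{b\beta}$ times the term in brackets, and let $T_{ab}=\sum_\alpha w_{a\alpha}c_{\alpha b}$. Summing \eqref{eq:four} gives $R_{ab}\le2S_{ab}+2T_{ab}T_{ba}$. Since also $R_{ab}\le1$, and $\min\{1,t\}\le\sqrt t$ for $t\ge0$,
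\[
R_{ab}\le2S_{ab}+\sqrt{2T_{ab}T_{ba}}\le2S_{ab}+T_{ab}+T_{ba}.
\]
In each of the four terms of $\sum_{a\ne b}S_{ab}$, sum first over the two agents who do not appear in the subscript of $c$. By \eqref{eq:sums},
\[
\sum_{a\ne b}S_{ab}\le\sum_{i\in N}\sum_{j\ne i}\frac{c_{ij}}{q_iq_j}\le\frac np,
\qquad
\sum_{a\ne b}T_{ab}\le\sum_a\sum_\alpha w_{a\alpha}q_\alpha\le\frac np,
\]
where $(a,b)$ ranges over ordered pairs. Hence $\sum_{a\ne b}R_{ab}\le4n/p$.

A component with at least four agents has $j\ge2$ men and satisfies $|\Gamma|^2\le(2j+1)^2\le\frac{25}{2}j(j-1)$. These components therefore contribute at most $50n/p$ to $\E\sum|\Gamma|^2$. The others contribute at most $3n\le3n/p$.
\end{proof}

\begin{lemma}\label{lem:lottery}
Fix $p\in(0,1)$. For each $x\in Q$, exactly one lottery $P_x$ of the form $P^w$ forms each admissible pair $e$ with probability $(1-p)x_e$. The map $x\mapsto P_x$ is continuous. Under $P_x$ we have $q_i\ge p$, with equality if $x_{\{i\}}=0$.
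\end{lemma}

\begin{proof}
Let $E_x$ be the set of pairs with $x_e>0$. As the graph is bipartite, the convex hull of the matchings contained in $E_x$ is $\{y\in\R_+^{E_x}:\sum_{e\ni i}y_e\le1\text{ for all }i\}$. The vector $((1-p)x_e)_{e\in E_x}$ lies in its interior. Therefore the function
\[
\theta\mapsto\log\sum_{\mu\subseteq E_x}\exp\Big(\sum_{e\in\mu}\theta_e\Big)-(1-p)\sum_{e\in E_x}\theta_ex_e
\]
tends to infinity with $\|\theta\|$ and has a minimizer. The first-order conditions show that $w_e=\exp(\theta_e)$ on $E_x$, and $w_e=0$ elsewhere, gives the required probabilities.

If $P^w$ and $P^{w'}$ form each pair with the same probability, then $w$ and $w'$ have the same support. The sum of the two relative entropies between these lotteries is $\sum_{e:w_e>0}(P^w(e\in\mu)-P^{w'}(e\in\mu))\log(w_e/w'_e)=0$, so they coincide.

We have $q_i=p+(1-p)x_{\{i\}}$, which proves the last assertion. It also gives $w_e\le p^{-2}$, by \eqref{eq:sums}. So if $x^t\to x$, the corresponding weights are bounded. Each of their limit points defines a lottery with pair probabilities $(1-p)x_e$, and this lottery is $P_x$ by uniqueness. This proves continuity.
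\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{thm:upper}
Let $(\K,\succsim)$ be a marriage problem with $n$ agents, and let $r>0$. There is an $(r,k)$-stable matching with
\[
k=55000\,\frac{n^2\log(8n)}{r^2}
\]
in which all exceptional agents are single.
\end{theorem}

\begin{proof}
If $k\ge n$, leave everybody single. Otherwise put
\[
p=\frac k{2n},\qquad B=32\cdot\frac{53n}{p}=\frac{3392\,n^2}{k},\qquad s=\sqrt{2B\log(32m)}.
\]
Since $m\le2(n+n^2/2)\le2n^2$, we have $(2s)^2\le16B\log(8n)\le r^2$. We show that the map of Lemma \ref{lem:lottery} is an $(s,k)$-rounding.

Fix $x$ and sets $A_1,\dots,A_m$ of probability at least $1/4$. Draw $\mu,\mu'$ independently from $P_x$, and let $f_j=d(\mu,A_j)-d(\mu',A_j)$. By Lemma \ref{lem:components} and Markov's inequality, $\sum|\Gamma|^2\le B$ with probability at least $31/32$. Condition on values of $\mu\cap\mu'$ and $\mu\triangle\mu'$ for which this holds. Then $f_j$ has mean zero, because switching all components changes its sign. Switching one component $\Gamma$ changes it by at most $2|\Gamma|$. By \eqref{eq:mcd}, the conditional probability that $f_j>s$ is at most $e^{-s^2/(2B)}=1/(32m)$. Unconditionally, then,
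\[
\Pr\big(\max_jf_j>s\big)\le1/16.
\]
If $d(\mu,A_j)>s$ for some $j$, then $\mu'\in A_j$ with conditional probability at least $1/4$, and in that case $f_j>s$. Hence $\Pr(\max_jd(\mu,A_j)>s)\le1/4$.

Pairs with $x_e=0$ never form. So $X(\mu,x)$ consists of the single agents with $x_{\{i\}}=0$, and its expected size is at most $pn=k/2$. Thus $|X(\mu,x)|>k$ with probability at most $1/2$. With probability at least $1/4$, $\mu$ meets both requirements of a rounding. Proposition \ref{prop:transfer} completes the proof.
\end{proof}

Because the exceptional agents are already single, no agent at all $r$-blocks this matching alone.

\subsection{Sharpness of the bound}

The next construction plays many copies of Example \ref{ex:chain} against a market with random labels. The market responds to the states of the chains, and the chains try to move against the market. The design is inspired by the mass matching-pennies games of \citet{AS}. Here the chains give a few agents a large indirect influence, and the choice among many partners produces the logarithm.

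\begin{theorem}\label{thm:lower}
There is $c_0>0$ such that the following holds for all large $n$ and all $0<r\le c_0n$. There is a marriage problem with $n$ agents, all man--woman pairs admissible, and utilities of influence at most $1$, such that at every matching, any set that meets all coalitions gaining more than $r$ has more than
\[
k=c_0\min\{n,\ n^2\log n/r^2\}
\]
agents. In particular, no matching is $(r,k)$-stable, however indifferences are broken.
\end{theorem}

\begin{proof}
Let $\delta=10^{-6}$, $h=\lfloor n/5\rfloor$ and $b=\lfloor(\log n)/20\rfloor$, and suppose that $r\le h/20$. Put
\[
M=\Big\lfloor\min\Big\{\frac h{2b},\frac{h^2}{400r^2}\Big\}\Big\rfloor,\qquad
J=2bM,\qquad \ell=\Big\lfloor\frac hJ\Big\rfloor,\qquad \tau=\frac{b\sqrt M}{2}.
\]
For large $n$ we have $M\ge1$, $J\le h$, $\ell\ge h/(2J)$, $r\le h/(20\sqrt M)$ and $\log n\le24b$. Consequently,
\begin{equation}\label{eq:param}
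\frac{Jr}{2}\le\frac{h\tau}{10},\qquad \frac{\ell\tau}2\ge\frac h{16\sqrt M}>r,\qquad\sqrt{J\log n}\le14\tau.
\end{equation}
Also, $J$ is at least a positive constant times $\min\{n,n^2\log n/r^2\}$. It is therefore enough to rule out sets of at most $\delta J$ agents.

\smallskip
\textbf{Step 1: agents and labels.} Take $J$ chains of $2\ell+1$ agents each, and a \emph{market} of $h$ men and $h$ women. This uses at most $5h$ agents; the rest are idle. We give each market pair $e$ a label $g_e\in\{-1,1\}^J$. Let $Y$ be the set of vectors in $[-1,1]^J$ whose coordinates are multiples of $1/\ell$, with at least $J/2$ of them equal to $\pm1$. We require two properties.
\begin{enumerate}[(a)]
\item For each $y\in Y$, any set of at least $\delta h$ market men and any set of at least $\delta h$ market women are joined by a pair $e$ with $\langle g_e,y\rangle\ge\tau$.
\item For each set $F$ of disjoint market pairs, each $I\subseteq\{1,\dots,J\}$ and each $y\in[-1,1]^J$,
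\[
\Big|\sum_{e\in F}\sum_{j\in I}g_{e,j}\,y_j\Big|\le2\sqrt{|F|\,|I|\,h\log n}.
\]
\end{enumerate}
Choose all label coordinates as independent fair signs. A sum $S$ of $M$ such signs has $\E S^2=M$ and $\E S^4\le3M^2$. The Paley--Zygmund inequality and symmetry give $\Pr(S\ge\sqrt M/2)\ge3/32>e^{-3}$. For $y\in Y$, select $b$ disjoint groups of $M$ coordinates at which $y$ is $\pm1$. The remaining coordinates contribute a non-negative amount to $\langle g_e,y\rangle$ with probability at least $1/2$. So
\[
\Pr(\langle g_e,y\rangle\ge\tau)\ge e^{-3b}/2\ge n^{-3/20}/2.
\]
Since $|Y|\le(2\ell+1)^J\le e^{2h}$, property (a) fails with probability at most $e^{2h}4^h\exp(-\delta^2h^2n^{-3/20}/2)$, which tends to zero.

For (b), convexity lets us take $y_j=\pm1$ on $I$. There are at most $(h+1)^h3^J\le n^h$ choices of $F$, $I$ and these signs. By \eqref{eq:mcd}, each violates the bound with probability at most $2n^{-2h}$. Thus labels with both properties exist for large $n$.

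\smallskip
\textbf{Step 2: utilities.} For a matching $\pi$, let $y_j(\pi)$ be the number of odd-numbered pairs of chain $j$ that are formed, minus the number of even-numbered ones, divided by $\ell$. Let $z(\pi)$ be the sum of the labels of the market pairs in $\pi$. Utilities are as follows.
\begin{itemize}
\item A market agent gets $\ell\langle g_e,y(\pi)\rangle$ in a market pair $e$, and $-3n$ if single.
\item The head of chain $j$ gets $-z_j(\pi)$ with her successor, and $z_j(\pi)$ if single.
\item Any other chain agent gets $2n$ with her predecessor, $n$ with her successor, and $0$ if single.
\item An idle agent gets $0$ if single. Any pair not listed above gives $-5n$ to both members.
\end{itemize}
Two matchings $\pi,\sigma$ differ in at most $d(\pi,\sigma)$ pairs. Hence $\ell\|y(\pi)-y(\sigma)\|_1$ and $\|z(\pi)-z(\sigma)\|_\infty$ are at most $d(\pi,\sigma)$, and the influence is at most $1$.

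\smallskip
\textbf{Step 3: the contradiction.} Suppose that a set $X$ with $|X|\le\delta J\le\delta h$ meets all coalitions that gain more than $r$ at $\pi$. Write $y=y(\pi)$ and $z=z(\pi)$. Members of unlisted pairs belong to $X$, since each would gain more than $r$ by becoming single.

Call a chain \emph{clean} if it avoids $X$. As in Example \ref{ex:chain}, a clean chain has $y_j=\pm1$, so $y\in Y$. If $y_j=1$, its head gains $2z_j$ by becoming single. If $y_j=-1$, she gains $-2z_j$ by joining her successor, who gains $n>r$. So $y_jz_j\le r/2$ for every clean chain. Applying (b) to the at most $\delta J$ other chains, and using \eqref{eq:param}, we get
\begin{equation}\label{eq:up}
\langle z,y\rangle\le\frac{h\tau}{10}+28\sqrt\delta\,h\tau<0.13\,h\tau.
\end{equation}

Call a market pair $e\in\pi$ \emph{high} if $\langle g_e,y\rangle\ge\tau/2$. If there were fewer than $(1-2\delta)h$ high pairs, at least $\delta h$ market agents on each side would lie neither in a high pair nor in $X$. By (a), two of them could form a pair $e$ with $\langle g_e,y\rangle\ge\tau$. This leaves $y$ unchanged, so both would gain more than $\ell\tau/2>r$, contrary to the choice of $X$. There are thus at least $(1-2\delta)h$ high pairs. Applying (b) to the at most $2\delta h$ other market pairs in $\pi$, we get
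\[
\langle z,y\rangle\ge(1-2\delta)\frac{h\tau}2-28\sqrt{2\delta}\,h\tau>0.45\,h\tau,
\]
which contradicts \eqref{eq:up}. The last assertion of the theorem follows from Remark \ref{rem:gain}.
\end{proof}

Recall that $\kappa(n,r)$ is the least $k$ such that every marriage problem with $n$ agents has an $(r,k)$-stable matching. Theorems \ref{thm:upper} and \ref{thm:lower} give our main result.

\begin{corollary}\label{cor:sharp}
For large $n$, uniformly in $0<r\le c_0n$,
\[
\kappa(n,r)=\Theta\big(\min\{n,\ n^2\log n/r^2\}\big).
\]
For any sequence $r_n>0$, $\kappa(n,r_n)/n\to0$ if and only if $r_n/\sqrt{n\log n}\to\infty$. Both statements remain true if only strict preferences are allowed.
\end{corollary}

\subsection{Further results: myopic expectations}

Suppose that utilities have influence at most $\lambda$. If externalities are frozen at an arbitrary matching, the theorem of \citet{GS} gives a matching at which no coalition gains more than $2\lambda n$. This bound is as large as the total effect of all outsiders. Allowing exceptions gives much more.

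\begin{corollary}\label{cor:myopic}
Let $\lambda,\varepsilon>0$. Every marriage problem with $n$ agents and utilities of influence at most $\lambda$ has a matching at which a set of at most $55000(\lambda n/\varepsilon)^2\log(8n)$ single agents meets all coalitions that gain more than $\varepsilon$. For large $n$ and $\varepsilon\le c_0\lambda n$, some such problems require more than $c_0\min\{n,(\lambda n/\varepsilon)^2\log n\}$ agents, single or not.
\end{corollary}

\begin{proof}
Take $r=\varepsilon/\lambda$. The first claim follows from Theorem \ref{thm:upper} and Remark \ref{rem:gain}. For the second, multiply the utilities in Theorem \ref{thm:lower} by $\lambda$.
\end{proof}

For fixed $\varepsilon$, an influence of order $1/n$ thus requires only $O(\log n)$ exceptions. A vanishing fraction of exceptions can be guaranteed exactly when $\lambda=o(1/\sqrt{n\log n})$.

\section{Beyond marriage problems}\label{sec:beyond}

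Suppose first that agents are the vertices of a tree and that admissible coalitions are connected. This covers hierarchies, and alliances of consecutive parties on a left--right axis. Without externalities such families guarantee stability \citep{GW,Dem}.

\begin{theorem}\label{thm:tree}
Let $(\K,\succsim)$ be a problem in which every admissible coalition is connected in a given tree on $N$. If $r,k>0$ satisfy
\[
r^2\ge\frac{8n^2}{k}\Big(\log(16n)+\min\Big\{\log|\K|,\frac nk\Big\}\Big),
\]
then there is an $(r,k)$-stable partition in which all exceptional agents are single.
\end{theorem}

\begin{proof}
Root the tree. Repeatedly choose a deepest agent whose remaining subtree has more than $n/k$ agents, put her in a set $X$, and discard that subtree. Then $|X|\le k$, and deleting $X$ from the original tree leaves \emph{pieces} of at most $n/k$ agents. Let $\K'$ consist of the singletons and the admissible coalitions that avoid $X$. It suffices to find an $(r,0)$-stable partition of the problem restricted to $\K'$: a coalition that fails to $r$-block there also fails to do so in the original problem. Each agent belongs to at most $\min\{|\K|,2^{n/k}\}$ coalitions of $\K'$. With $m$ computed for $\K'$ and $B=n^2/k$, the hypothesis therefore gives $r^2\ge8B\log(8m)$.

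Let $x$ be a fractional partition for $\K'$. The \emph{top} of a coalition is its member closest to the root. Let $t_i$ be the sum of $x_C$ over coalitions with top $i$. Visit the agents in order of depth. If $i$ is still unassigned, form a coalition $C$ with top $i$, chosen with probability $x_C/t_i$. By connectedness, all its members are unassigned. By induction, $i$ is unassigned at her turn with probability $t_i$, and each $C$ forms with probability $x_C$. Call the resulting lottery $P_x$. If $x_C>0$ for all $C\in\pi$, then $P_x(\pi)$ is the product of the corresponding ratios $x_C/t_i$. In all cases $P_x(\pi)\le\min_{C\in\pi}x_C$. Thus $P_x$ is continuous in $x$, and $X(\pi,x)=\emptyset$ on its support.

Under $P_x$ the pieces are partitioned independently, and their squared sizes sum to at most $B$. Let $P_x(A_j)\ge1/4$ and $f_j=d(\cdot,A_j)$ for $j=1,\dots,m$. By \eqref{eq:mcd},
\[
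P_x(|f_j-\E f_j|\ge r/4)\le2e^{-r^2/(8B)}\le\frac1{4m}<\frac14.
\]
As $f_j=0$ on $A_j$, this forces $\E f_j<r/4$. With positive probability, then, $f_j<r/2$ for all $j$. We have an $(r/2,0)$-rounding of $\K'$, and Proposition \ref{prop:transfer} applies.
\end{proof}

If $|\K|$ is polynomial in $n$, as it is for consecutive coalitions or coalitions of bounded size, Theorem \ref{thm:tree} gives $O(n^2\log n/r^2)$ exceptions. For arbitrary connected coalitions it gives $O(n^2\log n/r^2+n^{3/2}/r)$, which is still $o(n)$ when $r/\sqrt{n\log n}\to\infty$.

We now show that guaranteed stability without externalities is not enough for a result of this kind. Call $\K$ \emph{two-layered} if its non-singleton coalitions split into two families, each consisting of pairwise disjoint coalitions.

\begin{remark}
If $\K$ is two-layered, every problem without externalities has a stable partition. To see this, break ties and keep the non-singleton coalitions that all their members prefer to being single. Draw an arc from $C$ to $D$ when a common member prefers $D$ to $C$. This digraph is bipartite. A finite digraph without odd directed cycles has an independent set that receives an arc from every other vertex \citep{Ric}. Completed with singletons, this set is a stable partition. The same argument covers order-preserving preferences. Applied to the rankings of coalitions by their worst partitions, it gives an $(n,0)$-stable partition for arbitrary preferences.
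\end{remark}

Our counterexample encodes a system of monotone Boolean equations whose approximate solutions cannot be moved gradually from mostly $0$ to mostly $1$. It uses random formulas like those of \citet{Tal} and an overlap-gap argument \citep[see][]{Gam}. For binary vectors, let $\bar\xi$ be the fraction of ones in $\xi$, and let $\rho(\xi,\xi')$ be the fraction of coordinates in which $\xi$ and $\xi'$ differ. A \emph{formula} is a disjunction of conjunctions of unnegated variables; the empty disjunction is $0$.

\begin{lemma}\label{lem:gap}
There are $\delta\in(0,1/100)$ and an integer $\Delta\ge1$ such that the following holds for all large $h$. There are formulas $F=(F_1,\dots,F_h)$ in state variables $\xi\in\{0,1\}^h$ and control variables $\zeta\in\{0,1\}^{\lceil\delta h\rceil}$, with at most $\Delta$ occurrences of each variable altogether, that have the two properties below. Call $(\xi,\zeta)$ \emph{consistent} if $\rho(\xi,F(\xi,\zeta))\le\delta$.
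\begin{enumerate}[(i)]
\item If $(\xi,\zeta)$ is consistent, then $\bar\zeta\le0.1$ implies $\bar\xi<1/3$, and $\bar\zeta\ge0.9$ implies $\bar\xi>2/3$.
\item No consistent $(\xi,\zeta)$ and $(\xi',\zeta')$ satisfy both $\bar\xi\in[0.49,0.51]$ and $\rho(\xi,\xi')\in[0.1,0.12]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each $F_i$ be a disjunction of $2^t$ conjunctions of $t$ variables. Choose every occurrence independently: a uniform state variable with probability $1/3$, and a uniform control variable otherwise. At a fixed input $(\xi,\zeta)$, an occurrence equals $1$ with probability $a=(\bar\xi+2\bar\zeta)/3$, and $\Pr(F_i=0)=(1-a^t)^{2^t}$. As $t\to\infty$, this tends uniformly to $1$ for $a\le0.495$ and to $0$ for $a\ge0.505$.

Take two inputs with $\rho(\xi,\xi')\ge0.1$, with corresponding values $a,a'$. We claim that the covariance of the two values of $F_i$ tends to zero uniformly. This is clear if $a$ or $a'$ lies outside $(0.495,0.505)$. Otherwise, an occurrence equals $1$ at both inputs with probability $a''\le(a+a'-1/30)/2<0.495$. The absolute value of the covariance is then
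\[
\big|(1-a^t-a'^t+a''^t)^{2^t}-(1-a^t-a'^t+(aa')^t)^{2^t}\big|\le(2a'')^t+(2aa')^t,
\]
which tends to zero. Fix $t$ so that these covariances are at most $0.01$, and so that $\Pr(F_i=1)$ is at most $0.01$ when $a\le0.4$ and at least $0.99$ when $a\ge0.6$. This choice does not depend on $\delta$ or $h$.

We first prove (i) and (ii) with tolerance $2\delta$ in place of $\delta$. Suppose that two inputs violate (ii), and let $(v,v')$ be their images under $F$. Then $\bar v\in[0.47,0.53]$ and $\rho(v,v')\le0.16$. The empirical distribution $\widehat P$ of the pairs $(v_i,v_i')$ has covariance
\[
\tfrac12\big(\bar v(1-\bar v')+\bar v'(1-\bar v)-\rho(v,v')\big)\ge0.155.
\]
The covariances of two distributions on $\{0,1\}^2$ differ by at most three times their total variation distance. So $\widehat P$ is at distance more than $0.04$ from the law of the two values of $F_i$. By Pinsker's inequality, its relative entropy with respect to that law exceeds $0.003$. Hence these two inputs have images $(v,v')$ with probability at most $e^{-hH(\widehat P)-0.003h}$, where $H$ denotes entropy.

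There are at most $(h+1)^4$ empirical distributions, and at most $e^{hH(\widehat P)}$ pairs $(v,v')$ with a given one \citep[Chapter 11]{CT}. For given $(v,v')$, there are at most $(e^{hH(2\delta)}2^{\lceil\delta h\rceil})^2$ pairs of inputs with $\rho(\xi,v)\le2\delta$ and $\rho(\xi',v')\le2\delta$, where $H(2\delta)$ is the binary entropy. So (ii) fails with probability at most
\[
4(h+1)^4\exp\big(h\,[2H(2\delta)+2\delta\log2-0.003]\big).
\]
Fix $\delta$ small enough that this tends to zero. For (i), note that $\bar\zeta\le0.1$ gives $a\le0.4$, and $\bar\zeta\ge0.9$ gives $a\ge0.6$. A violation therefore has an image $v$ with $|\bar v-\Pr(F_i=1)|\ge0.3$. The same count, with one input instead of two, shows that this too has vanishing probability.

Finally, the number of occurrences of each variable is binomial with mean at most $t2^t/\delta$. So there is a constant $K$ such that, with probability at least $1/2$, the squares of these numbers sum to at most $Kh$. Fix formulas with all these properties, and take $\Delta\ge K/\delta$. Variables that occur more than $\Delta$ times account for at most $\delta h$ occurrences. Replace every formula that contains one of them by $0$. An input that is consistent for the new formulas has error at most $2\delta$ for the old ones, so (i) and (ii) hold.
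\end{proof}

\begin{theorem}\label{thm:triples}
There is $c_1>0$ such that, for all large $n$, some problem with $n$ agents has no $(c_1n,c_1n)$-stable partition, although $\K$ is two-layered and each non-singleton admissible coalition has three members. The preferences can be taken to be strict, or to be represented by utilities of influence at most $1$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a circuit.} Take $F$ from Lemma \ref{lem:gap}. We express the equations $\xi=F(\xi,\zeta)$ by nodes that \emph{read} other nodes. The rule for a node is that it has value $1$ if and only if every node it reads has value $0$. Nodes are even or odd, and read only nodes of the other parity. Given even nodes $A$ and $B$, a new even node computes:
\begin{itemize}
\item a copy of $A$, if it reads a new odd node that reads $A$;
\item $A\vee B$, if it reads a new odd node that reads both;
\item $A\wedge B$, if it reads two new odd nodes that read $A$ and $B$, respectively;
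\item the constant $0$, if it reads a new odd node that reads nothing.
\end{itemize}
Give each variable an even node, and make it the root of a binary tree of copies with a separate leaf for each occurrence. Compute each $F_i$ from its leaves, and let the node of $\xi_i$ be a copy of the result. Control nodes read nothing and are exempt from the rule. Draw an arc whenever one node reads another. There are $O(h)$ nodes. Each is incident with at most three arcs, and each control node with at most two. If $\xi_i\ne F_i(\xi,\zeta)$, then some node used in computing $\xi_i$ from the variables violates its rule. Each node's rule is used in this way for at most $\Delta$ indices $i$.

\smallskip
\textbf{Step 2: the problem.} Create one agent for each arc. The coalition of a node consists of the agents of its incident arcs, together with enough \emph{private} agents to make three. In particular, each control coalition has a private agent. Coalitions of the same parity are disjoint, so $\K$ is two-layered. Take $h$ to be the integer part of a small constant times $n$, and add agents who can only be single to reach $n$ agents. A partition gives value $1$ to the nodes whose coalitions it forms, and so determines an input $(\xi,\zeta)$.

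Let $\theta=\delta h/(100\Delta)$, and let $\mathcal G$ be the set of partitions whose input is consistent. Let $\mathcal L\subseteq\mathcal G$ consist of the partitions that can be reached from a member of $\mathcal G$ with $\bar\zeta\le0.1$ by a sequence of steps within $\mathcal G$, each of length at most $4\theta$.

No partition in $\mathcal L$ has $\bar\zeta\ge0.9$. Otherwise, by (i), some such sequence would lead from $\bar\xi<1/3$ to $\bar\xi>2/3$. Each step changes at most $4\theta\le h/100$ state variables. So some term has $\bar\xi\in[0.49,0.51]$. The state of the last term is at $\rho$-distance more than $0.15$ from that of this term. The state of some intermediate term is then at distance in $[0.1,0.12]$ from it, contrary to (ii).

Put $\varphi(\pi)=\min\{4\theta,d(\pi,\mathcal L)\}$, with $d(\pi,\emptyset)=\infty$. Every agent gets $0$ when single. If $A$ reads $B$, the agent of that arc gets $n$ in the coalition of $A$ and $2n$ in the coalition of $B$. In her coalition, a private agent of a non-control node gets $n$, and a private agent of a control node gets $2\theta-\varphi(\pi)$. These utilities have influence at most $1$.

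\smallskip
\textbf{Step 3: the contradiction.} Suppose that a set $X$ with $|X|\le\theta$ meets all coalitions that gain more than $\theta$ at $\pi$. Adjacent nodes cannot both have value $1$, since their coalitions overlap. So if a non-control node violates its rule, then it and all nodes it reads have value $0$. Each member of its coalition would then gain at least $n>\theta$, and the coalition must meet $X$. There are thus at most $2\theta$ violations. As $2\theta\Delta\le\delta h$, we have $\pi\in\mathcal G$. Note also that $X$ meets at most a tenth of the control coalitions.

Suppose that $\pi\in\mathcal L$. If a control coalition $C$ is not formed, then $\varphi(\pi^C)\le d(\pi^C,\pi)\le9$. For large $n$, its private members would gain at least $2\theta-9>\theta$, and its other members at least $n$. Hence every unformed control coalition meets $X$. This gives $\bar\zeta\ge0.9$, which is impossible in $\mathcal L$.

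Suppose instead that $\pi\notin\mathcal L$. Since $\pi\in\mathcal G$, we have $\varphi(\pi)=4\theta$. A private member of a formed control coalition would gain $2\theta$ by leaving it. Hence every formed control coalition meets $X$. This gives $\bar\zeta\le0.1$, so $\pi\in\mathcal L$, again a contradiction.

By Remark \ref{rem:gain}, there is no $(\theta,\theta)$-stable partition, however indifferences are broken. Finally, $\theta\ge c_1n$ for a constant $c_1>0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

With unrestricted externalities, exact stability in marriage problems requires almost complete prudence. Once exceptions are allowed, the amount of prudence $r$ and the number of exceptions $k$ trade off according to $kr^2\asymp n^2\log n$, for $r$ between $\sqrt{n\log n}$ and a small fraction of $n$. The same law governs approximate myopic stability when each outsider has bounded influence.

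The results also show the limits of transferring existence theorems from problems without externalities. For order-preserving preferences the transfer always works \citep{BFN}. For unrestricted preferences, with $o(n)$ feared reactions and $o(n)$ exceptions, it works for marriage problems and trees but fails for some two-layered families of triples. We do not know a characterization of the families for which it works. Our theorems concern deviations by one admissible coalition, and they rest on a fixed-point argument. They leave open the corresponding questions for the core with externalities and for convergence of decentralized blocking.

\begin{thebibliography}{99}

\bibitem[Aharoni and Fleiner(2003)]{AF}
Aharoni, R. and T. Fleiner (2003): ``On a lemma of Scarf,'' \emph{Journal of Combinatorial Theory, Series B}, 87, 72--80.

\bibitem[Azrieli and Shmaya(2013)]{AS}
Azrieli, Y. and E. Shmaya (2013): ``Lipschitz games,'' \emph{Mathematics of Operations Research}, 38, 350--357.

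\bibitem[Bonifacio et~al.(2025)]{BFN}
Bonifacio, A.~G., M.~H. Fonseca-Mairena, and P. Neme (2025): ``Coalitional stability under myopic expectations and externalities,'' arXiv:2507.03259.

\bibitem[Braitt and Torres-Mart\'inez(2021)]{BT}
Braitt, M. dos Santos and J.~P. Torres-Mart\'inez (2021): ``Matching with externalities: The role of prudence and social connectedness in stability,'' \emph{Journal of Mathematical Economics}, 92, 95--102.

\bibitem[Carmona and Laohakunakorn(2024)]{CL}
Carmona, G. and K. Laohakunakorn (2024): ``Stable matching in large markets with occupational choice,'' \emph{Theoretical Economics}, 19, 1261--1304.

\bibitem[Chekuri et~al.(2011)]{CVZ}
Chekuri, C., J. Vondr\'ak, and R. Zenklusen (2011): ``Multi-budgeted matchings and matroid intersection via dependent rounding,'' \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Cover and Thomas(2006)]{CT}
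Cover, T.~M. and J.~A. Thomas (2006): \emph{Elements of Information Theory}, 2nd ed., Wiley.

\bibitem[Demange(2004)]{Dem}
Demange, G. (2004): ``On group stability in hierarchies and networks,'' \emph{Journal of Political Economy}, 112, 754--778.

\bibitem[Fisher and Hafalir(2016)]{FH}
Fisher, J.~C.~D. and I.~E. Hafalir (2016): ``Matching with aggregate externalities,'' \emph{Mathematical Social Sciences}, 81, 1--7.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D. and L.~S. Shapley (1962): ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Gamarnik(2021)]{Gam}
Gamarnik, D. (2021): ``The overlap gap property: A topological barrier to optimizing over random structures,'' \emph{Proceedings of the National Academy of Sciences}, 118(41).

\bibitem[Greenberg and Weber(1986)]{GW}
Greenberg, J. and S. Weber (1986): ``Strong Tiebout equilibrium under restricted preferences domain,'' \emph{Journal of Economic Theory}, 38, 101--117.

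\bibitem[Greinecker and Kah(2021)]{GK}
Greinecker, M. and C. Kah (2021): ``Pairwise stable matching in large economies,'' \emph{Econometrica}, 89, 2929--2974.

\bibitem[Hafalir(2008)]{Haf}
Hafalir, I.~E. (2008): ``Stability of marriage with externalities,'' \emph{International Journal of Game Theory}, 37, 353--369.

\bibitem[Hart and Kurz(1983)]{HK}
Hart, S. and M. Kurz (1983): ``Endogenous formation of coalitions,'' \emph{Econometrica}, 51, 1047--1064.

\bibitem[Heilmann and Lieb(1972)]{HL}
Heilmann, O.~J. and E.~H. Lieb (1972): ``Theory of monomer-dimer systems,'' \emph{Communications in Mathematical Physics}, 25, 190--232.

\bibitem[Kahn and Kayll(1997)]{KK}
Kahn, J. and P.~M. Kayll (1997): ``On the stochastic independence properties of hard-core distributions,'' \emph{Combinatorica}, 17, 369--391.

\bibitem[Kalai(2004)]{Kal}
Kalai, E. (2004): ``Large robust games,'' \emph{Econometrica}, 72, 1631--1665.

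\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C. (1989): ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

\bibitem[Mumcu and Saglam(2010)]{MS}
Mumcu, A. and I. Saglam (2010): ``Stable one-to-one matchings with externalities,'' \emph{Mathematical Social Sciences}, 60, 154--159.

\bibitem[Nguyen and Vohra(2018)]{NV}
Nguyen, T. and R. Vohra (2018): ``Near-feasible stable matchings with couples,'' \emph{American Economic Review}, 108, 3154--3169.

\bibitem[Nicol\`o et~al.(2026)]{NSS}
Nicol\`o, A., P. Salmaso, and R.~D. Saulle (2026): ``Rationalizable behavior in matching with externalities,'' arXiv:2606.28028.

\bibitem[Piazza and Torres-Mart\'inez(2024)]{PT}
Piazza, A. and J.~P. Torres-Mart\'inez (2024): ``Coalitional stability in matching problems with externalities and random preferences,'' \emph{Games and Economic Behavior}, 143, 321--339.

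\bibitem[Pycia and Yenmez(2023)]{PY}
Pycia, M. and M.~B. Yenmez (2023): ``Matching with externalities,'' \emph{Review of Economic Studies}, 90, 948--974.

\bibitem[Richardson(1953)]{Ric}
Richardson, M. (1953): ``Solutions of irreflexive relations,'' \emph{Annals of Mathematics}, 58, 573--590.

\bibitem[Sasaki and Toda(1996)]{ST}
Sasaki, H. and M. Toda (1996): ``Two-sided matching problems with externalities,'' \emph{Journal of Economic Theory}, 70, 93--108.

\bibitem[Scarf(1967)]{Sca}
Scarf, H.~E. (1967): ``The core of an $N$ person game,'' \emph{Econometrica}, 35, 50--69.

\bibitem[Talagrand(1996)]{Tal}
Talagrand, M. (1996): ``How much are increasing sets positively correlated?'' \emph{Combinatorica}, 16, 243--258.

\end{thebibliography}

\end{document}
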